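# A Staircase Law for Stably Sparse Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU network with sparse activations evaluates each input on a small sub-network. We ask how many such sub-networks it needs in total when the inactive neurons are stable, as measured by the sparse local radius of Muthukumar and Sulam. Suppose that the first layer has width $d$, radius $r$ and an active fraction $\kappa\le 1/2$, and that the later radii are bounded below. We show that $O(d^{p})$ sub-networks suffice, where $p=\lfloor(1/r-1)^2\rfloor$, whatever the depth, later widths and input dimension. This exponent is optimal for every $r$. It also governs generalization: a complexity term of order $\kappa^{-p}$ replaces the KL divergence in the sparsity-aware bound, and it cannot be improved at small constant margins when $r$ lies strictly between two jumps of $p$. Finally, a hash table learns these networks agnostically under every distribution, in polynomial time for fixed radii and margin.

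## 1 Introduction

Trained ReLU networks often leave many neurons inactive on each input. Muthukumar and Sulam (2023) turned this observation into a generalization bound. Their *sparse local radius* measures how far the inactive neurons are from switching on. When it is large, the operator norms in a sensitivity analysis can be replaced by norms of small sub-matrices. That analysis treats one input at a time, and its PAC-Bayes term still charges for the weights of the whole network.

This suggests a question: *how many different sub-networks can a stably sparse network use?* Without stability, the number of activation patterns can be exponential in depth and input dimension (Montúfar et al., 2014). With radius $r$, covering numbers for linear classes (Zhang, 2002) give $d^{O(1/r^2)}$ sub-networks for one layer, and a product of such terms for a deep model. We show that no product is needed, and we find the exact exponent.

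**Our contributions.** For a single layer, we prove that all stable active sets fit into $O(d^{p})$ sets, each a constant factor larger than the activity budget. The exponent $p$ is an integer that jumps at the radii $1/(1+\sqrt p)$. For a deep network, all later layers together cost only a constant factor more. This gives a generalization bound that holds simultaneously over all depths and widths, with no prior and no Frobenius norms. We prove matching lower bounds, and give an efficient learner whose exponent is asymptotically optimal as $r\to0$.

**Manuscript organization.** Section 2 treats one layer. Section 3 extends the count to deep networks and derives the statistical bounds. Section 4 presents the learner, and Section 5 concludes. All proofs are in Appendix A.

### 1.1 Notation and Definitions

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^{d_0}$, and let $\sigma(u)=\max\{u,0\}$. We write $c(\cdot)$ for positive constants that depend only on their arguments and may change between statements. The *sparse induced norm* $\|W\|_{(s,s')}$ is the largest operator norm of a matrix obtained from $W$ by deleting $s$ rows and $s'$ columns.

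**Definition 1 (Staircase exponent).** For $r\in(0,1]$ and integers $n\ge0$, let
$$p(r)=\big\lfloor(1/r-1)^2\big\rfloor,\qquad t_n=\frac1{1+\sqrt n}.$$
Thus $p(r)=p$ exactly when $t_{p+1}<r\le t_p$. We abbreviate $p=p(r)$ and set $c_r=8/(r-t_{p+1})$.

### 1.2 Learning Theoretic Framework

We use the setting of Muthukumar and Sulam (2023). Inputs lie in $\mathbb B$ and labels in $[C]$, with $C\ge2$. A network with $K\ge1$ hidden layers computes
$$x_0=x,\qquad x_k=\sigma(W_kx_{k-1})\in\mathbb R^{d_k},\qquad h(x)=W_{K+1}x_K\in\mathbb R^C.$$
Its margin is $\rho(h,x,y)=h(x)_y-\max_{y'\ne y}h(x)_{y'}$, and $R_0(h)$ is its misclassification probability.

Each network comes with sparsity levels $0\le s_k<d_k$, where $s_0=0$, and with positive bounds
$$\xi_k\ge\|W_k\|_{(d_k-1,s_{k-1})}\quad(k\le K+1),\qquad \lambda_k\ge\|W_k\|_{(s_k,s_{k-1})}\quad(k\le K).$$
Here $d_{K+1}=C$. Their reduced Babel bound $\xi_k\sqrt{1+\eta_k}$ is one admissible choice of $\lambda_k$. Put $a_k=d_k-s_k$, $\zeta_0=1$, $\zeta_k=\lambda_k\zeta_{k-1}$ for $k\le K$, and $\zeta_{K+1}=\xi_{K+1}\zeta_K$.

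The *sparse local radius* $r_k(h,x)$ is the positive part of the $s_k$-th largest entry of $-W_kx_{k-1}/(\xi_k\zeta_{k-1})$. It is infinite if $s_k=0$. Let $J_k(x)$ be the set of $a_k$ indices left after removing those of the $s_k$ largest entries.

**Definition 2 (Stable inputs and certified loss).** Let $r,\gamma\in(0,1]$. An input $x$ is *stable* if $r_1(h,x)\ge r$ and $r_k(h,x)\ge\gamma$ for $2\le k\le K$. The loss $\ell(h,x,y)$ is $0$ if $x$ is stable and $\rho(h,x,y)\ge\gamma\zeta_{K+1}$, and is $1$ otherwise. Its expectation is $L(h)$, and its average over $m$ i.i.d. examples is $\hat L(h)$.

For $\kappa\in(0,1/2]$, let $\mathcal H_\kappa$ contain all networks, of any depth and widths and with any admissible hyper-parameters, such that $\kappa\le a_1/d_1\le1/2$. We make the usual measurability assumptions.

## 2 Warm Up: Stable Active Sets in One Layer

Fix rows $w_1,\dots,w_d\in\mathbb B$ and an integer $a\ge1$. The active set of an input and the set of inputs with radius at least $r$ are
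$$A(x)=\{i:\langle w_i,x\rangle>0\},\qquad S(a,r)=\big\{x\in\mathbb B:\ \#\{i:\langle w_i,x\rangle>-r\}\le a\big\}.$$
Sparsity alone allows $\binom da$ active sets of size $a$. Stability removes $a$ from the exponent.

**Theorem 1 (Containers).**

1. There are at most $\sum_{j\le p}\binom dj$ subsets of $[d]$, each of size at most $c_ra$, such that for every $x\in S(a,r)$ one of them contains $A(x)$.
2. If $1\le p\le a$ and $p<d<d_0$, there are rows for which every $p$-subset of $[d]$ equals $A(x)$ for some $x\in S(a,r)$. At least $(d/b)^p$ containers of size at most $b$ are then necessary.

For fixed $r$ and $a\ge p$, the worst-case number of containers therefore grows as follows.

| Radius | $(\frac12,1]$ | $(\sqrt2-1,\frac12]$ | $(\frac{\sqrt3-1}2,\sqrt2-1]$ | $(\frac13,\frac{\sqrt3-1}2]$ |
|---|---|---|---|---|
| Containers | $1$ | $\Theta(d)$ | $\Theta(d^2)$ | $\Theta(d^3)$ |

Above radius $1/2$, a single pruned layer serves every stable input.

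If the representation is needed only approximately, the width matters only through $d/a$. Define the pseudometric
$$\Delta_a(x,x')=\frac1a\sum_{i=1}^d\big|\sigma(\langle w_i,x\rangle)-\sigma(\langle w_i,x'\rangle)\big|.$$

**Theorem 2 (Packing).** Let $a\le2d$ and $\varepsilon\in(0,1]$. Any subset of $S(a,r)$ whose pairwise $\Delta_a$-distances exceed $\varepsilon$ has at most $c(r,\varepsilon)(d/a)^p$ points.

## 3 A Size-Free Theory of Stable Sparsity

From now on, $w_i$ denotes the $i$-th row of $W_1/\xi_1$, and
$$a=a_1,\qquad d=d_1,\qquad\Delta=\Delta_a,\qquad\theta=(r\gamma/6)^2.$$
We always assume $a\le d/2$.

### 3.1 Sensitivity and the Number of Sub-Networks

The sparse induced norm is a maximum over all sub-matrices, including those formed by inactive rows. Stably inactive rows all correlate with $-x$, which forces $\lambda_1\ge r\xi_1\sqrt a$. Relative to this scale, the average change per active neuron in the first layer controls the rest of the network.

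**Lemma 3.** Let $x$ be stable, and let $x'\in\mathbb B$ be any input with $\Delta(x,x')\le\theta$. Then $x'_k$ is supported in $J_k(x)$ for $2\le k\le K$, and
$$\|h(x')-h(x)\|_\infty\le\gamma\zeta_{K+1}/3.$$
In particular, $\ell(h,x,y)=0$ implies $\rho(h,x',y)>0$.

A *sub-network* is a tuple $(J_1,\dots,J_K)$ with $J_k\subseteq[d_k]$. It *serves* $x$ if each $x_k$ is supported in $J_k$. Deleting all other neurons then leaves $h(x)$ exactly unchanged.

**Theorem 4 (Counting sub-networks).** All stable inputs of $h$ are served by a list of at most $c(r,\gamma)\,d^{\,p}$ sub-networks with $|J_1|\le c_ra$ and $|J_k|=a_k$ for $k\ge2$. If the first layer is kept whole, $c(r,\gamma)(d/a)^p$ sub-networks suffice.

On its stable inputs, the network is thus a mixture of polynomially many experts. The exponent of $d$ is optimal by Theorem 1.

### 3.2 Generalization from the Activity Ratio

**Theorem 5 (Upper bound).** Fix $r\le1/2$, $\gamma$, $\kappa$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H_\kappa$ satisfies
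$$R_0(h)\le\hat L(h)+\sqrt{\frac{c(r,\gamma)\big(\kappa^{-p}\log C+\kappa^{-1}\log^2(2m)\big)+8\log(2/\delta)}{m}}.$$

Test inputs are not assumed to be sparse or stable. The architecture and all of $s_k,\xi_k,\lambda_k$ may be chosen after seeing the sample.

For the converse, call a set of inputs *shattered* by a class if each labelling by $\{1,2\}$ is fitted with zero loss $\ell$ by some member.

**Theorem 6 (Lower bound).** In sufficiently large input dimension, networks with two hidden layers and first-layer parameters $(d,a)$ shatter the following numbers of inputs.

1. At least $\frac12(d/a)^p$, if $p\ge1$, $t_{p+1}<r<t_p$, $a\ge p$ and $\gamma\le\gamma_0(r)$, for some $\gamma_0(r)>0$.
2. At least $c(r)(d/a)^{(1-5\varepsilon)/r^2}$, if $r\le\varepsilon\le1/5$, $a\ge r^{-2}$ and $\gamma\le\varepsilon^{5/2}/5$.

Suppose $n$ points are shattered. Under the uniform distribution on them, with random labels, any learner given at most $n/2$ examples has expected error at least $1/4$. Consequently, for $r$ and $\gamma$ as in part 1 and fixed $C$, the dimension-free sample complexity of realizable learning of $\mathcal H_\kappa$ to a small constant error is
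$$\Theta\big(\kappa^{-\lfloor(1/r-1)^2\rfloor}\big)\qquad(p\ge2).$$
For $p=1$ the two bounds differ by a factor $\log^2(2/\kappa)$. Part 2, with $\varepsilon=(5r)^{2/5}$, covers the case $\gamma=r$. There the exponent is $(1-o(1))/r^2$ as $r\to0$.

**Sparsity.** Some first-layer sparsity is essential. Take $s_1=0$, $W_1=I$, inputs $(e_0+e_i)/\sqrt2$, and second-layer rows $2e_i-e_0$ with $a_2=1$. Each input activates its own second-layer neuron, so arbitrarily many points are shattered at $\gamma=1/\sqrt{10}$. Once half of the first layer is stably inactive, the capacity is bounded. It then grows as $\kappa$ decreases, because norms of smaller sub-matrices constrain the weights less.

**Dependence on radius and margin.** Our constants are exponential in a polynomial of $1/r$, $1/\gamma$ and $c_r$. The results describe scaling with network size at fixed radius and margin. They are not numerical certificates at perturbation levels such as the $10^{-4}$ used in the experiments of Muthukumar and Sulam. By Theorem 6, polynomial dependence on $1/r$ is impossible for a bound that is uniform over $\mathcal H_\kappa$ and polynomial in $1/\kappa$.

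**Comparison to related work.** Let $\epsilon_1\le1/6$ be the first-layer perturbation level in the main theorem of Muthukumar and Sulam (2023). With $r=\gamma=3\epsilon_1$, our $\hat L$ is at most the sum of their margin loss and sparse loss, without their factor $2K$. Theorem 5 then replaces their KL term, which for their Gaussian priors grows with the effective width and with every layer's Frobenius distance from the prior.

For one hidden layer, Li et al. (2026) improved on Awasthi et al. (2024) and obtained the nearly tight normalized rate $\sqrt{1/(\kappa m)}$, with no stability assumption. Our results show that a second hidden layer raises the exponent of $1/\kappa$ from $1$ to $p$, and that further layers do not raise it again.

The width-free bound of Shamir (2026) is polynomial in the inverse margin. It uses full operator norms and grows with depth and with the stable ranks of all layers, none of which is bounded in $\mathcal H_\kappa$.

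Closest in spirit, Magen and Shamir (2023) bound only the Frobenius norm of the first layer and the operator norms of the others. Their sample complexity is exponential in the squared normalized Frobenius norm. Here $\|W_1\|_F^2/\lambda_1^2$ can be of order $1/\kappa$, so that route is exponential in $1/\kappa$, whereas ours is polynomial with the optimal degree.

## 4 Efficient Learning by Hashing

The following procedure never looks at a network. Given integers $B$ and $T$:

1. Draw independent standard Gaussian vectors $g_{t,b}\in\mathbb R^{d_0+1}$ for $t\in[T]$ and $b\in[B]$.
2. Lift $x$ to $\bar x=(x,\sqrt{1-\|x\|^2})$ and place it in the bucket $\pi(x)=\big(\arg\max_b\langle g_{t,b},\bar x\rangle\big)_{t\le T}$.
3. Predict the most frequent training label in the bucket, breaking ties arbitrarily.

**Theorem 7.** Fix $r,\gamma,\eta\in(0,1]$. There is $c=c(r,\gamma,\eta)$ such that, for all $\kappa,\varepsilon\in(0,1/2]$, one can choose $B\le c$ and $T\le c\log(1/(\kappa\varepsilon))$ with the following guarantee. For every distribution and every
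$$m\ge c\,\kappa^{-(1+\eta)/r^2}\varepsilon^{-c}\log C,$$
the resulting classifier $\hat f$ satisfies
$$\mathbb E\,R_0(\hat f)\le\inf_{h\in\mathcal H_\kappa}L(h)+\varepsilon.$$

Hashing costs $O(d_0BT)$ arithmetic operations per example. By Theorem 6, the leading constant in the exponent $1/r^2$ is optimal as $r\to0$, even among computationally unbounded learners.

The hash is a standard locality-sensitive one (Eshghi and Rajaram, 2008), and learning robust concepts through random projections goes back to Arriaga and Vempala (2006). Baykal et al. (2022) learn Lipschitz functions with hash tables whose size is exponential in the dimension of the data manifold. Theorem 7 needs no assumption on that dimension.

## 5 Conclusion

A stably sparse network uses polynomially many sub-networks, and the first-layer radius alone determines the degree. The same degree describes its sample complexity as a function of the activity ratio. We leave open the logarithmic gap at $p=1$, the optimal constants, and the exact statistical exponent when the margin is large.

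## Appendix A: Missing Proofs

### A.1 Containers in a Single Layer

We describe each container by a few of the neurons it must hold, as in the container method (Balogh et al., 2015; Saxton and Thomason, 2015). These neurons are selected by an iteration of core-set type (Bădoiu and Clarkson, 2003).

Assume $S(a,r)\ne\emptyset$, since otherwise the upper bounds are trivial. Let $t=(r+t_{p+1})/2$ and
$$V=\Big\{x\in\mathbb B:\ \sum_i\sigma(\langle w_i,x\rangle+r)\le2a\Big\}.$$
The set $V$ is compact and convex. It contains $S(a,r)$, where the sum has at most $a$ nonzero terms, each at most $2$. For $z\in V$, the set $U(z)=\{i:\langle w_i,z\rangle>-t\}$ has size at most $2a/(r-t)=c_ra/2$.

For $F\subseteq[d]$, let $V_F=\{x\in V:\langle w_i,x\rangle\ge0\text{ for all }i\in F\}$. If $V_F\ne\emptyset$, let $z_F$ be its point of minimum norm and define the container
$$D_F=U(z_\emptyset)\cup U(z_F),\qquad|D_F|\le c_ra.$$
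For a sequence $i_1,\dots,i_n$, write $F_j=\{i_1,\dots,i_j\}$. Call the sequence a *chain* if $V_{F_n}\ne\emptyset$ and $i_j\notin D_{F_{j-1}}$ for every $j$.

**Lemma 8.** Every chain has length at most $p$.

*Proof.* Let $n\ge1$, $z_j=z_{F_j}$ and $v_j=z_j-z_{j-1}$. The minimum-norm point $z$ of a convex set satisfies $\langle z'-z,z\rangle\ge0$ for all $z'$ in that set. Since the sets $V_{F_j}$ are nested,
$$\langle v_j,z_{j-1}\rangle\ge0\qquad\text{and}\qquad\langle z_n-z_0,z_0\rangle\ge0.$$
The first inequality gives $\|z_j\|^2\ge\|z_{j-1}\|^2+\|v_j\|^2$, and hence $\sum_j\|v_j\|^2\le1-\|z_0\|^2$.

Because $i_j\notin D_{F_{j-1}}$, both $\langle w_{i_j},z_0\rangle$ and $\langle w_{i_j},z_{j-1}\rangle$ are at most $-t$. Also $\langle w_{i_j},z_j\rangle\ge0$. Therefore
$$\Big\|v_j-\frac{z_0}{\sqrt n}\Big\|\ge\Big\langle w_{i_j},\,v_j-\frac{z_0}{\sqrt n}\Big\rangle\ge t\Big(1+\frac1{\sqrt n}\Big).$$
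Squaring and summing over $j$,
$$t^2(\sqrt n+1)^2\le\sum_j\|v_j\|^2-\frac2{\sqrt n}\langle z_n-z_0,z_0\rangle+\|z_0\|^2\le1.$$
Thus $t_n\ge t>t_{p+1}$, so $n\le p$. ∎

**Proof of Theorem 1.** Let $x\in S(a,r)$ and start from $F=\emptyset$. While $A(x)\not\subseteq D_F$, append an element of $A(x)\setminus D_F$ to $F$. We always have $x\in V_F$, so this builds a chain. By Lemma 8 it stops with $|F|\le p$, which proves part 1.

Part 2 uses a centered form of the standard embedding of $p$-subsets; see Bangachev et al. (2026) for a study of such embeddings. Take orthonormal vectors $e_0,\dots,e_d$ and write $\mathbf 1_I=\sum_{i\in I}e_i$. Let $\phi=p/d$, $\beta=\sqrt{t_p}$ and $\alpha=\sqrt{1-t_p}$, so that $\alpha^2/\sqrt p=t_p$. For $|I|=p$, define
$$w_i=\alpha e_i-\beta e_0,\qquad x_I=\alpha\,\frac{\mathbf 1_I-\phi\mathbf 1_{[d]}}{\sqrt{p(1-\phi)}}+\beta(1-\phi)e_0.$$
The fraction is a unit vector, so all these vectors lie in $\mathbb B$. Moreover,
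$$\langle w_i,x_I\rangle=t_p\Big(\frac{\mathbb 1\{i\in I\}-\phi}{\sqrt{1-\phi}}-(1-\phi)\Big).$$
This is positive for $i\in I$ and at most $-t_p\le-r$ otherwise. A container of size $b$ holds $\binom bp$ of the sets $I$, and $\binom dp/\binom bp\ge(d/b)^p$ for $p\le b\le d$. The remaining values of $b$ are trivial. ∎

### A.2 Packing Stable Representations

The next lemma is the usual low-rank truncation, also used by Magen and Shamir (2023).

**Lemma 9.** Let $D\subseteq[d]$ have size at most $b$, and let $\eta\in(0,1]$. Then $\mathbb B$ splits into at most $Q(\eta)=(1+8/\eta)^{16/\eta^2}$ pieces such that $\sum_{i\in D}|\langle w_i,x-x'\rangle|\le\eta b$ whenever $x,x'$ share a piece.

*Proof.* The matrix $\Sigma=b^{-1}\sum_{i\in D}w_iw_i^\top$ has trace at most $1$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\eta^2/16$. Its rank is at most $16/\eta^2$, so $\Pi\mathbb B$ has an $\eta/4$-net of size at most $Q(\eta)$. Group inputs by the net point nearest to $\Pi x$. For $v=x-x'$ within one group, Cauchy–Schwarz gives
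$$\frac1b\sum_{i\in D}|\langle w_i,v\rangle|\le\sqrt{v^\top\Sigma v}\le\|\Pi v\|+\frac\eta4\|v\|\le\eta.\qquad∎$$

**Proof of Theorem 2.** We sample coordinates and count in two ways, in the spirit of the packing lemmas of Haussler (1995) and Ezra (2014). Let $P\subseteq S(a,r)$ be a finite set with pairwise distances above $\varepsilon$. Say that $F$ *nearly covers* $x$ if $V_F\ne\emptyset$ and $|A(x)\setminus D_F|\le\varepsilon a/4$.

Apply Lemma 9 to $D_F$ with $b=c_ra$ and $\eta=\varepsilon/(2c_r)$. Two nearly covered points in the same piece are at distance at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. Hence each $F$ nearly covers at most $Q(\eta)$ points of $P$.

Now draw $i_1,\dots,i_p$ independently and uniformly from $[d]$. Fix $x\in P$ and put $q=\varepsilon a/(4d)\le1$. Suppose that the first $j$ draws form a chain inside $A(x)$ and that $F_j$ does not nearly cover $x$. Then, with probability at least $q$, the next draw lies in $A(x)\setminus D_{F_j}$ and extends the chain. A chain of length $p$ inside $A(x)$ cannot be extended, so its container holds all of $A(x)$.

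It follows that, with probability at least $q^p$, one of $F_0,\dots,F_p$ nearly covers $x$. Summing over $x\in P$ gives $|P|\,q^p\le(p+1)Q(\eta)$. ∎

### A.3 Multilayer Networks

**Proof of Lemma 3.** At least $s_1\ge a$ rows satisfy $\langle w_i,x\rangle\le-r$. Applying $a$ of them to $x$ shows that
$$\zeta_1=\lambda_1\ge r\xi_1\sqrt a.\tag{1}$$
Call a vector *$k$-small* if it is a sum of vectors with at most $a_k$ nonzero entries each, whose Euclidean norms add up to at most $\gamma\zeta_k/3$. We show by induction that $x'_k-x_k$ is $k$-small.

Let $v=(x'_1-x_1)/\xi_1$, so that $\|v\|_\infty\le1$ and $\|v\|_1\le\theta a$. Following Candès et al. (2006), split $v$ into blocks $v^1,v^2,\dots$ of $a$ entries in decreasing order of magnitude. Then $\|v^1\|_2\le\sqrt{\theta a}$ and $\|v^{j+1}\|_2\le\|v^j\|_1/\sqrt a$. By (1),
$$\xi_1\sum_j\|v^j\|_2\le\xi_1\sqrt a\,(\sqrt\theta+\theta)\le2\sqrt\theta\,\zeta_1/r=\gamma\zeta_1/3.$$
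This is the base case.

Suppose $x'_{k-1}-x_{k-1}$ is $(k-1)$-small. Apply the sparse norm bounds to each summand. Every pre-activation of layer $k$ changes by at most $\gamma\xi_k\zeta_{k-1}/3$. Those outside $J_k(x)$ were at most $-\gamma\xi_k\zeta_{k-1}$, so they stay negative. Hence $x_k$ and $x_k'$ are both supported in $J_k(x)$, and
$$\|x'_k-x_k\|_2\le\lambda_k\gamma\zeta_{k-1}/3=\gamma\zeta_k/3.$$
This completes the induction.

The row bound for $W_{K+1}$ now gives the output estimate. The margin changes by at most twice that amount, which is less than $\gamma\zeta_{K+1}$. ∎

**Proof of Theorem 4.** For each container $D$ of Theorem 1, apply Lemma 9 with $b=c_ra$ and $\eta=\theta/c_r$. From each piece choose a stable $x$ with $A(x)\subseteq D$, if there is one, and list the sub-network $(D,J_2(x),\dots,J_K(x))$.

Any $x'$ in the same piece with $A(x')\subseteq D$ has $\Delta(x,x')\le\theta$, so Lemma 3 shows that it is served. This accounts for every stable input. The list has at most $(p+1)d^pQ(\eta)$ entries.

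For the second claim, take a maximal set of stable inputs with pairwise distances above $\theta$, and list $([d],J_2(x),\dots,J_K(x))$ for each member $x$. Theorem 2 bounds the size of the list, and Lemma 3 shows that it serves every stable input. ∎

### A.4 The Generalization Bound

**Proof of Theorem 5.** Fix $n=2m$ examples $(x^{(j)},y^{(j)})$. Put
$$\varepsilon=\min\Big\{\frac\theta{66},\frac{r-t_{p+1}}4\Big\},\qquad r'=r-2\varepsilon,\qquad\Lambda=\big\lceil3\varepsilon^{-2}\log(13n^2)\big\rceil.$$
Then $p(r')=p$. We summarize each $h\in\mathcal H_\kappa$ by a short sketch of its first layer and a short table of labels.

*Step 1: sampling neurons.* Let $b=\min\{a,\Lambda\}$, and keep each first-layer neuron independently with probability $b/a$. For $f\in[0,1]^d$, let $\mu=a^{-1}\sum_if_i$ and $\hat\mu=b^{-1}\sum_{i\text{ kept}}f_i$. If $b=a$, these are equal. Otherwise the kept sum has variance at most $\Lambda\mu$, and Bernstein's inequality shows that
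$$|\hat\mu-\mu|\le\varepsilon(1+\mu)\tag{2}$$
fails with probability at most $2e^{-\varepsilon^2\Lambda/3}$.

Apply this to the at most $3n^2$ vectors with entries
$$\mathbb 1\{\langle w_i,x^{(j)}\rangle>-r\},\qquad\mathbb 1\{\langle w_i,x^{(j)}\rangle>-r'\},\qquad\big|\sigma(\langle w_i,x^{(j)}\rangle)-\sigma(\langle w_i,x^{(j')}\rangle)\big|.$$
The total failure probability is at most $6/13$. By Markov's inequality, more than $2\Lambda/\kappa$ neurons are kept with probability at most $1/2$. Fix an outcome that avoids both events.

*Step 2: rounding rows.* This is the perceptron-type cover of Zhang (2002). For a kept row $w$, start from $\tilde w=0$. While some $j$ has $|\langle w-\tilde w,x^{(j)}\rangle|>\varepsilon$, add $\pm\varepsilon x^{(j)}$ to $\tilde w$, using the sign of this inner product. Each step lowers $\|w-\tilde w\|^2$ by more than $\varepsilon^2$. The process therefore stops within $\varepsilon^{-2}$ steps, and has at most $(2n+1)^{1/\varepsilon^2}$ possible outputs.

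The *sketch* of $h$ consists of $b$ and the list of rounded kept rows. The logarithm of the number of possible sketches is at most $c(r,\gamma)\kappa^{-1}\log^2n$.

*Step 3: cells.* The sketch determines the set
$$G=\big\{j:\ \#\{i\text{ kept}:\langle\tilde w_i,x^{(j)}\rangle>-r+\varepsilon\}\le2b\big\}$$
and the pseudometric
$$\tilde\Delta(j,j')=\frac1b\sum_{i\text{ kept}}\big|\sigma(\langle\tilde w_i,x^{(j)}\rangle)-\sigma(\langle\tilde w_i,x^{(j')}\rangle)\big|.$$
They have three properties.

- If $x^{(j)}\in S(a,r)$, then $j\in G$. Indeed, each counted neuron has $\langle w_i,x^{(j)}\rangle>-r$, and by (2) at most $(1+2\varepsilon)b$ such neurons are kept.
- If $j\in G$, then $x^{(j)}\in S(3a,r')$. Indeed, each kept neuron with $\langle w_i,x^{(j)}\rangle>-r'$ is counted. So $\hat\mu\le2$ for the second test vector, and (2) gives $\mu\le(2+\varepsilon)/(1-\varepsilon)\le3$.
- If $j,j'\in G$, then $|\tilde\Delta(j,j')-\Delta(x^{(j)},x^{(j')})|\le11\varepsilon\le\theta/6$. Indeed, at each input, kept neurons that are not counted are inactive both before and after rounding. Rounding thus contributes at most $4\varepsilon$. The second property gives $\Delta\le6$, so by (2) sampling contributes at most $7\varepsilon$.

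Using a fixed rule, choose a maximal set of centers in $G$ with pairwise $\tilde\Delta$-distances above $\theta/3$. Assign each index in $G$ to a center within $\theta/3$. The resulting cells depend only on the sketch, and each has $\Delta$-diameter at most $2\theta/3+\theta/6\le\theta$.

The centers lie in $S(3a,r')$ and have pairwise $\Delta_{3a}$-distances above $\theta/18$. Since $3a\le2d$, Theorem 2 bounds their number by $N=c(r,\gamma)\kappa^{-p}$.

*Step 4: labels.* If a cell contains an example with zero loss $\ell$, give the cell that example's label. By Lemma 3, $h$ predicts this label throughout the cell, so the choice is unambiguous. Leave the other cells blank. Set $v_j=0$ if $j$ lies in a cell labelled $y^{(j)}$, and $v_j=1$ otherwise. Then
$$\mathbb 1\{h\text{ misclassifies }(x^{(j)},y^{(j)})\}\le v_j\le\ell(h,x^{(j)},y^{(j)})\qquad(j\le n).\tag{3}$$
As $h$ ranges over $\mathcal H_\kappa$, the vector $v$ takes at most $M$ values, where
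$$\log M=c(r,\gamma)\kappa^{-1}\log^2n+N\log(C+1).$$

*Step 5: symmetrization.* We argue as in Bartlett (1998). Let $\tau=\sqrt{8\log(2M/\delta)/m}$, so that $m\tau^2\ge2$. Suppose some $h$ has $R_0(h)>\hat L(h)+\tau$. By Chebyshev's inequality, with probability at least $1/2$ its error rate on an independent second sample exceeds $\hat L(h)+\tau/2$. By (3), some vector $v$ then has a second-half average exceeding its first-half average by $\tau/2$.

Condition on the $2m$ examples, and swap the $j$-th examples of the two halves independently with probability $1/2$. This preserves their joint law. By Hoeffding's inequality and a union bound, the last event has probability at most $Me^{-m\tau^2/8}=\delta/2$. The original event therefore has probability at most $\delta$. ∎

### A.5 The Lower Bound

**Proof of Theorem 6.** Both parts use one construction. Take integers $1\le j\le l\le a$ and $\beta,\omega\in(0,1)$ with $\beta\omega=r$, such that
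$$g=\sqrt{(1-\beta^2)(1-\omega^2)/l}-r>0.$$
Let $u=\lfloor a/l\rfloor$ and $q=\lfloor d/u\rfloor$. Then $ul\le a\le2ul$ and $q\ge\lfloor ld/a\rfloor\ge 2l$. We work in $\mathbb R^{q+1}$.

*First layer.* For each $i\in[q]$, use $u$ copies of the row $\sqrt{1-\beta^2}\,e_i-\beta e_0$. Set any remaining rows to $-\beta e_0$. For an $l$-subset $I\subseteq[q]$, define the unit vector
$$x_I=\sqrt{(1-\omega^2)/l}\;\mathbf 1_I+\omega e_0.$$
Its pre-activations equal $g$ on the $ul$ rows indexed by $I$ and $-r$ elsewhere. With $\xi_1=1$, we get $r_1(h,x_I)\ge r$. The Gram matrix of any $a$ rows is nonnegative with row sums at most $u+a\beta^2$, so we may take $\lambda_1=\sqrt{u+a\beta^2}$.

*Later layers.* Let $\mathcal I$ be a maximal family of $l$-subsets in which distinct members satisfy $|I\setminus I'|\ge j$. A fixed set violates this condition with at most $\binom l{j-1}\binom q{j-1}$ sets, including itself. Hence
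$$|\mathcal I|\ge\binom ql\Big/\left(\binom l{j-1}\binom q{j-1}\right).\tag{4}$$
For each $I'\in\mathcal I$, create a second-layer neuron with weight $1$ on the neurons indexed by $I'$ and weight $-2l/j$ on all others. Take $a_2=1$ and $\xi_2=\lambda_2=(2l/j)\sqrt a$. At $x_I$ with $I\in\mathcal I$, this neuron has pre-activation $ugl$ if $I=I'$, and at most $-ugl$ otherwise.

Given labels $(y_I)$, let column $I$ of $W_3$ be the standard basis vector of class $y_I$, and take $\xi_3=1$. Both $r_2(h,x_I)$ and $\rho(h,x_I,y_I)/\zeta_3$ are at least
$$\frac{ugl}{\lambda_1\lambda_2}\ge\frac{gj}{\sqrt{8l(1+2l\beta^2)}}=:\gamma_0.$$
Thus $\{x_I:I\in\mathcal I\}$ is shattered whenever $\gamma\le\gamma_0$. Since $\lambda_1$ is a Gram row-sum bound and $a_2=1$, these values of $\lambda_k$ are also admissible under the reduced Babel normalization.

*Part 1.* Take $l=p$, $j=1$ and $\beta=\omega=\sqrt r$. Then $g=(1-r)/\sqrt p-r$ is positive because $r<t_p$, and $\gamma_0$ depends only on $r$. By Bernoulli's inequality,
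$$|\mathcal I|=\binom qp\ge\Big(\frac da-\frac1p\Big)^p\ge\Big(\frac da\Big)^p\Big(1-\frac ad\Big)\ge\frac12\Big(\frac da\Big)^p.$$

*Part 2.* Take $\omega=\sqrt\varepsilon$, $\beta=r/\sqrt\varepsilon\le\sqrt\varepsilon$, $l=\lfloor(1-2\varepsilon)^2/r^2\rfloor\ge9$ and $j=\lceil\varepsilon l\rceil$. Then $g\ge\varepsilon/\sqrt l$ and $l\beta^2\le1/\varepsilon$, so
$$\gamma_0\ge\frac{\varepsilon^2}{\sqrt{8+16/\varepsilon}}\ge\frac{\varepsilon^{5/2}}5.$$
By (4), $|\mathcal I|\ge(2l)^{-l}q^{\,l-j+1}$. Finally, $q\ge d/a$, $l\le r^{-2}$, and
$$l-j+1\ge(1-\varepsilon)l\ge\frac{(1-\varepsilon)(1-4\varepsilon)}{r^2}\ge\frac{1-5\varepsilon}{r^2}.\qquad∎$$

### A.6 The Hashing Learner

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): a $\lambda$-Lipschitz function of independent standard Gaussians exceeds its mean by $s$ with probability at most $e^{-s^2/(2\lambda^2)}$. We also use that the expected maximum $\mu_B$ of $B$ independent standard Gaussians satisfies $\mu_B^2/(2\log B)\to1$.

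**Proof of Theorem 7.** Choose $B\ge2$ with $\mu_B^2\ge2\log B/(1+\eta)$. Set
$$\nu=\max\Big\{\frac{16}{\theta^2}\log\frac{32}{\theta\varepsilon},\ \frac1{r^2}\log\frac{16}{\theta\varepsilon\kappa}\Big\}\ge1,\qquad T=\big\lceil2\nu/\mu_B^2\big\rceil.$$
The number of buckets is $M=B^T\le Be^{(1+\eta)\nu}\le c\,\kappa^{-(1+\eta)/r^2}\varepsilon^{-c}$.

*Decoding a bucket.* Let $\hat x$ consist of the first $d_0$ coordinates of $(T\mu_B)^{-1}\sum_tg_{t,\pi(x)_t}$. It depends on $x$ only through its bucket. Fix $w\in\mathbb B$, and put $\alpha=\langle w,x\rangle$ and $\beta=\sqrt{\|w\|^2-\alpha^2}$. The components of the $g_{t,b}$ orthogonal to $\bar x$ are independent of the components that determine $\pi(x)$. So $Z_w=\langle w,\hat x-x\rangle$ has the law of
$$\frac1{T\mu_B}\sum_{t=1}^T\Big(\alpha\max_b\phi_{t,b}+\beta\psi_t\Big)-\alpha,$$
where all $\phi_{t,b}$ and $\psi_t$ are independent standard Gaussians. This function has mean zero and Lipschitz constant at most $1/(\mu_B\sqrt T)$. Hence $\Pr(\pm Z_w>s)\le e^{-\nu s^2}$ for $s\ge0$. Integrating and using $\nu\ge1$,
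$$\mathbb E\,\sigma(\pm Z_w-s)\le e^{-\nu s^2}.\tag{5}$$

*Stable inputs decode well.* Fix $h\in\mathcal H_\kappa$ and a stable $x$. Separating the $a$ neurons of $J_1(x)$ from the stably inactive ones,
$$\Delta(x,\hat x)\le\frac\theta4+\frac1a\sum_{i\in J_1(x)}\sigma\big(|Z_{w_i}|-\theta/4\big)+\frac1a\sum_{i\notin J_1(x)}\sigma(Z_{w_i}-r).$$
By (5) and Markov's inequality,
$$\Pr\big(\Delta(x,\hat x)>\theta/2\big)\le\frac4\theta\Big(2e^{-\nu\theta^2/16}+\kappa^{-1}e^{-\nu r^2}\Big)\le\frac\varepsilon2.$$

*A good table exists.* Call $(x,y)$ *good* if $\ell(h,x,y)=0$ and $\Delta(x,\hat x)\le\theta/2$. Two good examples in one bucket are within $\Delta$-distance $\theta$, so they have the same label by Lemma 3. Some table therefore classifies all good examples correctly. Averaged over the hash, the risk of the best table is at most $L(h)+\varepsilon/2$.

*The learner finds one.* Given the hash, plurality voting minimizes the empirical error over all $C^M$ tables. By Hoeffding's maximal inequality, its expected excess risk over the best table is at most $\sqrt{M\log C/(2m)}$. This is at most $\varepsilon/2$ once $m\ge2M\varepsilon^{-2}\log C$. The algorithm does not depend on $h$, so we may take the infimum over $\mathcal H_\kappa$. ∎
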